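\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[left=3cm,right=3cm,bottom=3cm,top=3cm]{geometry}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{1}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\begin{document}

\begin{center}
{\LARGE \textbf{$\bs{L_2}$Boosting Can Recover All Sparse Vectors}} \\[0.4cm]
{\LARGE \textbf{from Almost as Few Observations}} \\[0.4cm]
{\LARGE \textbf{as the Lasso}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\abstractname}{}
\begin{abstract}
\noindent We construct design matrices with $n = O(s \log^2 p)$ rows on which $L_2$Boosting (matching pursuit), unmodified and with any step length, recovers every $s$-sparse vector in $\reals^p$. Here $s \le p^{1-\varepsilon}$ for an arbitrary fixed $\varepsilon > 0$. Earlier guarantees need of order $s^2$ rows, while the Lasso needs of order $s \log p$. On our designs, the algorithm converges geometrically and uses only $O(s)$ variables. With early stopping, it attains the usual error bounds of the Lasso under noise and approximate sparsity. The design property behind these results cannot hold together with restricted isometry unless $n$ is at least of order $s^{3/2}$ or $p < 2n^2 s$.
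\end{abstract}

\section{Introduction}

This paper asks how many observations $L_2$Boosting needs in order to recover all sparse parameter vectors. We work with the linear model
\begin{equation}\label{model}
\bs{Y} = \bs{X} \bs{\beta},
\end{equation}
in which the design $\bs{X} \in \reals^{n \times p}$ has many more columns than rows and $\bs{\beta} \in \reals^p$ has at most $s$ non-zero entries. For basis pursuit \cite{CDS} and the Lasso \cite{Tib}, the answer is classical: a number of rows of order $s \log(p/s)$ is sufficient for a suitable design and necessary for every design; see \cite{FPRU}. These methods succeed whenever $\bs{X}$ has a restricted nullspace property. Vogt \cite{Vogt} showed that this property, however large its constant, does not make $L_2$Boosting succeed. His result leaves open whether some other property of the design can do so at a comparable sample size. The guarantees available for $L_2$Boosting \cite{GV,Tropp} rule out that a wrong variable is ever selected. All designs known to fulfil them for every $s$-sparse vector have at least of order $s^2$ rows.

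We show that this quadratic sample size is not inherent in the algorithm. To be precise, let $\varepsilon > 0$ and $s \le p^{1-\varepsilon}$. We construct a design with
\[ n \le C s \log^2 p \]
rows, where $C$ depends only on $\varepsilon$, such that for every $s$-sparse $\bs{\beta}$ and every step length $\nu \in (0,1]$, the boosting iterates $\bs{\beta}^{[k]}$ converge to $\bs{\beta}$ at the rate $\exp(-\nu k/(Cs))$. The algorithm may select wrong variables, but it uses at most $Cs$ variables during its whole infinite run. If the observations are noisy or $\bs{\beta}$ is only approximately sparse, a simple stopping rule yields the estimation and prediction bounds known for the Lasso.

To our knowledge, this is the first uniform recovery guarantee for the unmodified algorithm with a sample size that is subquadratic in $s$. The difficulty is that $L_2$Boosting neither refits nor discards variables. A wrong coefficient has to be worked off in later steps, and each of these may bring in a further wrong variable. The greedy methods known to succeed with nearly linear sample size avoid this by changing the algorithm. Orthogonal matching pursuit \cite{Zhang} refits all selected variables, CoSaMP \cite{NT} refits and prunes, and sequential sparse matching pursuit \cite{BI} prunes and uses the $\ell_1$-loss. For $L_2$Boosting itself, Luo, Spindler \& K\"uck \cite{LSK} obtained under sparse eigenvalue conditions a polynomial decay of the residual and a statistical rate which is in general slower than that of the Lasso. Our approach is to enclose each support in a slightly larger set of variables which the algorithm cannot leave. We call this the confinement property.

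\section{Notation and definitions}

\subsection{Notation}

We write $[p] = \{1,\ldots,p\}$. The columns of a matrix $\bs{X}$ are $\bs{X}_1,\ldots,\bs{X}_p$, and $\bs{e}_i$ is the $i$-th standard basis vector. For $S \subseteq [p]$, the vector $\bs{b}_S$ agrees with $\bs{b}$ on $S$ and vanishes elsewhere. We say that $\bs{b}$ is supported on $S$ if $\bs{b} = \bs{b}_S$, and that it is $s$-sparse if this holds for some $S$ with $|S| \le s$. The distance from sparsity is measured by $\sigma_s(\bs{b}) = \min_{|S| \le s} \| \bs{b}_{S^c} \|_1$. Logarithms are natural and $\ind(\cdot)$ is the indicator function.

\subsection{$\bs{L_2}$Boosting}

$L_2$Boosting goes back to Friedman \cite{Friedman}. With full steps, it coincides with the matching pursuit of Mallat \& Zhang \cite{MZ}, also called the pure greedy algorithm. B\"uhlmann \cite{Buehlmann} proved its prediction consistency in high dimensions. For general designs, its worst-case rate of convergence is polynomial and slow; see Klusowski \& Siegel \cite{KS}.

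Rescaling a column does not affect which variables are selected, so we assume throughout that $\| \bs{X}_j \|_2 = 1$ for all $j$. For a step length $\nu \in (0,1]$, the algorithm then reads:
\begin{itemize}[leftmargin=1.8cm]
\item[Step 0:] Put $\bs{R}^{[0]} = \bs{Y}$ and $\bs{\beta}^{[0]} = \bs{0}$.
\item[Step $k$:] Pick an index $j_k$ which maximizes $|\langle \bs{R}^{[k-1]}, \bs{X}_j \rangle|$, breaking ties arbitrarily. With $c_k = \langle \bs{R}^{[k-1]}, \bs{X}_{j_k} \rangle$, put
\[ \bs{\beta}^{[k]} = \bs{\beta}^{[k-1]} + \nu c_k \bs{e}_{j_k}, \qquad \bs{R}^{[k]} = \bs{R}^{[k-1]} - \nu c_k \bs{X}_{j_k}. \]
\end{itemize}
We denote the largest correlation by $g_k = \| \bs{X}^\top \bs{R}^{[k]} \|_\infty$. Expanding the square gives
\begin{equation}\label{descent}
\| \bs{R}^{[k+1]} \|_2^2 = \| \bs{R}^{[k]} \|_2^2 - \nu(2-\nu) g_k^2 \le \| \bs{R}^{[k]} \|_2^2 - \nu g_k^2.
\end{equation}
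In particular, the stopping time
\[ k(\lambda) = \min \{ k \ge 0: g_k \le 3 \lambda \} \]
is finite for every $\lambda > 0$.

\subsection{Restricted nullspace, exact recovery and confinement properties}

In the terminology of \cite{Vogt}, $\bs{X}$ has the uniform restricted nullspace property $\text{RN}_{\text{unif}}(s,L)$ if $\| \bs{z}_{S^c} \|_1 > L \| \bs{z}_S \|_1$ whenever $\bs{X}\bs{z} = \bs{0}$, $\bs{z} \ne \bs{0}$ and $|S| \le s$. For $L \ge 1$, this implies that every $s$-sparse vector is recovered by basis pursuit, and by the Lasso as its penalty tends to zero.

Tropp's exact recovery condition \cite{Tropp} for a set $S$ of linearly independent columns says that every non-zero vector in their span is more strongly correlated with some column in $S$ than with any column outside $S$. Under this condition, $L_2$Boosting selects only variables from $S$ and converges geometrically, as shown by Gribonval \& Vandergheynst \cite{GV}; see also Livshitz \cite{Livshitz}. The condition holds for all $|S| \le s$ if $\max_{j \ne k} |\langle \bs{X}_j, \bs{X}_k \rangle| < 1/(2s-1)$. For $p \ge 2n$, the Welch bound \cite{Welch} shows that this coherence requirement forces $n \ge (2s-1)^2/2$. We impose the exact recovery condition, with a margin, on a superset of $S$.

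\begin{definition}
The design $\bs{X}$ has the confinement property $\textnormal{CP}(s,M)$ if every $S \subseteq [p]$ with $|S| \le s$ is contained in a set $A \subseteq [p]$ with $|A| \le Ms$ such that all vectors $\bs{b}$ supported on $A$ satisfy
\begin{align}
|\langle \bs{X}_j, \bs{X}\bs{b} \rangle| & \le \tfrac{1}{2} \, \| \bs{X}^\top \bs{X} \bs{b} \|_\infty \quad \text{for all } j \notin A, \tag{C1}\label{C1} \\
\| \bs{b} \|_1 & \le Ms \, \| \bs{X}^\top \bs{X} \bs{b} \|_\infty. \tag{C2}\label{C2}
\end{align}
We call $A$ a confining set for $S$.
\end{definition}

By \eqref{C1}, the maximum in $\| \bs{X}^\top \bs{X} \bs{b} \|_\infty$ is attained on $A$. By \eqref{C2}, the columns in $A$ are linearly independent. Admitting a superset has an analogue in group testing, where list-disjunct matrices avoid the quadratic size of disjunct matrices by tolerating a few false positives; see Indyk, Ngo \& Rudra \cite{INR}. Here, the false positives must in addition be prevented from generating further ones.

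\section{The main result}

Part (a) of the following theorem concerns model \eqref{model}. Part (b) allows for noise and for an arbitrary parameter vector.

\begin{theorem}\label{theo-main}
For every $\varepsilon \in (0,1)$, there are constants $C$ and $p_0$ with the following property. For all integers $p \ge p_0$ and $1 \le s \le p^{1-\varepsilon}$, there is a design $\bs{X} \in \reals^{n \times p}$ with columns of unit length and
\[ n \le C s \log^2 p \]
such that the following holds for every step length $\nu \in (0,1]$.
\begin{enumerate}[label=(\alph*),leftmargin=0.75cm]
\item If $\bs{Y} = \bs{X}\bs{\beta}$ with any $s$-sparse $\bs{\beta}$, then all boosting iterates are supported on one set of at most $Cs$ indices, and
\[ \| \bs{\beta}^{[k]} - \bs{\beta} \|_1 \le C s \exp\Big( -\frac{\nu k}{Cs} \Big) \| \bs{Y} \|_2 \quad \text{for all } k \ge 0. \]
\item Let $\bs{Y} = \bs{X}\bs{\beta} + \bs{\xi}$ with any $\bs{\beta} \in \reals^p$ and $\bs{\xi} \in \reals^n$, and let $\lambda > 0$ satisfy $\lambda \ge \| \bs{X}^\top \bs{\xi} \|_\infty + \sigma_s(\bs{\beta})/s$. Then $\hat{\bs{\beta}} = \bs{\beta}^{[k(\lambda)]}$ has at most $Cs$ non-zero entries, and
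\[ \| \hat{\bs{\beta}} - \bs{\beta} \|_1 \le C s \lambda, \qquad \| \bs{X} (\hat{\bs{\beta}} - \bs{\beta}) \|_2^2 \le C s \lambda^2. \]
\end{enumerate}
\end{theorem}

In Section \ref{sec-proof-main}, we derive both parts from the confinement property by a short argument. Most of the work goes into the next theorem, which is proved in Section \ref{sec-proof-design}.

\begin{theorem}\label{theo-design}
For every $\varepsilon \in (0,1)$, there are constants $C$, $M$ and $p_0$ such that for all integers $p \ge p_0$ and $1 \le s \le p^{1-\varepsilon}$, the random design defined in \eqref{design} below has $n \le C s \log^2 p$ rows and satisfies $\textnormal{CP}(s,M)$ with probability at least $1 - 1/p$.
\end{theorem}

\subsection{Discussion of Theorem \ref{theo-main}}

We first compare Theorem \ref{theo-main} with what $\ell_1$-penalized methods achieve. If $s < p/2$ and basis pursuit recovers all $2s$-sparse vectors on some design with $n < p$, then $n \ge s \log(p/(4s)) / \log 9$ by Lemma 2.4 in \cite{FPRU}. In the range $s \le p^{1-\varepsilon}$, the best designs for $L_2$Boosting thus need at most $O(\log p)$ times as many rows as the best designs for basis pursuit.

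With columns of unit length, Gaussian noise of variance $\varsigma^2$ in the usual regression scaling corresponds to $\bs{\xi} \sim N(\bs{0}, \varsigma^2 \bs{I}/n)$. For $s$-sparse $\bs{\beta}$, the choice $\lambda = 2 \varsigma \sqrt{\log p / n}$ is then admissible in part (b) with probability at least $1 - 2/p$. It gives an $\ell_1$-error of order $\varsigma s \sqrt{\log p/n}$ and a squared prediction error of order $\varsigma^2 s \log p/n$, whatever the size of the coefficients. These are the rates of the Lasso under a restricted eigenvalue condition \cite{BRT}.

Part (b) also relates the two methods without any model. Let $\bs{Y} \in \reals^n$ be arbitrary and let $\bs{\beta}^{\text{Lasso}}$ minimize $\| \bs{Y} - \bs{X}\bs{b} \|_2^2 + 2 \lambda \| \bs{b} \|_1$. The optimality conditions give $\| \bs{X}^\top (\bs{Y} - \bs{X} \bs{\beta}^{\text{Lasso}}) \|_\infty \le \lambda$. Hence
\[ \| \bs{\beta}^{[k(\lambda)]} - \bs{\beta}^{\text{Lasso}} \|_1 \le C s \lambda \]
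for every $\lambda > 0$ at which the Lasso uses at most $s$ variables.

We next place confinement among the standard design conditions. Let $\Lambda_s$ be the maximum of $\| \bs{X}\bs{b} \|_2^2$ over all $s$-sparse $\bs{b}$ with $\| \bs{b} \|_2 = 1$.

\begin{proposition}\label{prop}
Suppose that $\bs{X}$ satisfies $\textnormal{CP}(s,M)$ for some $M$.
\begin{enumerate}[label=(\alph*),leftmargin=0.75cm]
\item $\bs{X}$ satisfies $\textnormal{RN}_{\textnormal{unif}}(s,L)$ for every $L < 2$.
\item If $p \ge 2 n^2 s$, then $n \ge (s/\Lambda_s)^{3/2}$.
\end{enumerate}
\end{proposition}

The proof is in Section \ref{sec-proof-prop}. By part (a), confinement strengthens the property shown to be insufficient in \cite{Vogt}. Restricted isometry \cite{CT} is the customary strengthening, but it includes the bound $\Lambda_s \le 2$. By part (b), it excludes confinement for large $p$ unless $n \ge (s/2)^{3/2}$. The usual random designs therefore cannot be used for Theorem \ref{theo-design}.

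Theorem \ref{theo-main} is a statement about a specially built design, and our constants are large. We do not know whether $\log^2 p$ can be replaced by $\log p$. Since confinement is only a sufficient condition, Proposition \ref{prop} does not decide whether $L_2$Boosting succeeds on Gaussian designs of nearly linear size.

\subsection{Proof of Theorem \ref{theo-main}}\label{sec-proof-main}

For large $p$, we have $3s \le p^{1-\varepsilon/2}$. Theorem \ref{theo-design} thus provides a design of the required size which satisfies $\text{CP}(3s,M)$. Put $m = 3Ms$.

Suppose that $\bs{Y} = \bs{X} \tilde{\bs{\beta}} + \tilde{\bs{\xi}}$, where $\tilde{\bs{\beta}}$ is $3s$-sparse and $\| \bs{X}^\top \tilde{\bs{\xi}} \|_\infty \le \lambda$ for some $\lambda \ge 0$. Let $A$ be a confining set for the support of $\tilde{\bs{\beta}}$ and let $\Delta^{[k]} = \bs{\beta}^{[k]} - \tilde{\bs{\beta}}$. Since $\bs{R}^{[k]} = \tilde{\bs{\xi}} - \bs{X} \Delta^{[k]}$, we have $\| \bs{X}^\top \bs{X} \Delta^{[k]} \|_\infty \le g_k + \lambda$. If $\bs{\beta}^{[k]}$ is supported on $A$, then \eqref{C2} and H\"older's inequality give
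\begin{equation}\label{errors}
\| \Delta^{[k]} \|_1 \le m (g_k + \lambda), \qquad \| \bs{X} \Delta^{[k]} \|_2^2 \le m (g_k + \lambda)^2.
\end{equation}
If in addition $g_k > 3\lambda$, then \eqref{C1} gives
\begin{equation}\label{stay}
|\langle \bs{X}_j, \bs{R}^{[k]} \rangle| \le \frac{g_k + \lambda}{2} + \lambda < g_k \quad \text{for all } j \notin A,
\end{equation}
so that $\bs{\beta}^{[k+1]}$ is supported on $A$ as well.

For part (a), take $\tilde{\bs{\beta}} = \bs{\beta}$ and $\lambda = 0$. If $g_k = 0$, the iterate does not change. Together with \eqref{stay}, this shows that all iterates are supported on $A$. By \eqref{errors}, $\| \bs{R}^{[k]} \|_2^2 \le m g_k^2$, so \eqref{descent} yields $\| \bs{R}^{[k]} \|_2^2 \le e^{-\nu k/m} \| \bs{Y} \|_2^2$. As $\| \Delta^{[k]} \|_1 \le m g_k \le m \| \bs{R}^{[k]} \|_2$, part (a) follows.

For part (b), write $\sigma = \sigma_s(\bs{\beta})$. We claim that there is a $3s$-sparse $\tilde{\bs{\beta}}$ with
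\begin{equation}\label{approx}
\| \bs{\beta} - \tilde{\bs{\beta}} \|_1 \le 3\sigma, \qquad \| \bs{X}(\bs{\beta} - \tilde{\bs{\beta}}) \|_2^2 \le \frac{\sigma^2}{s}, \qquad \| \bs{X}^\top \bs{X}(\bs{\beta} - \tilde{\bs{\beta}}) \|_\infty \le \frac{\sigma}{s}.
\end{equation}
We may assume $\sigma > 0$. Choose $|S| \le s$ such that $\bs{t} = \bs{\beta}_{S^c}$ has $\ell_1$-norm $\sigma$. Following Maurey \cite{Pisier}, let $\bs{t}'$ be the average of $s$ independent random vectors, each equal to $\sigma \, \text{sign}(t_j) \bs{e}_j$ with probability $|t_j|/\sigma$. Then $\mathbb{E} \| \bs{X}(\bs{t} - \bs{t}') \|_2^2 \le \sigma^2/s$, and we fix a realization which obeys this bound. Now run $L_2$Boosting with step length $1$ on the response $\bs{X}(\bs{t} - \bs{t}')$ until the largest correlation is at most $\sigma/s$. By \eqref{descent}, this takes at most $s$ steps, and the squared coefficient increments sum to at most $\sigma^2/s$. The output $\bs{t}''$ is therefore $s$-sparse with $\| \bs{t}'' \|_1 \le \sigma$, and $\tilde{\bs{\beta}} = \bs{\beta}_S + \bs{t}' + \bs{t}''$ satisfies \eqref{approx}.

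By \eqref{approx}, $\tilde{\bs{\xi}} = \bs{\xi} + \bs{X}(\bs{\beta} - \tilde{\bs{\beta}})$ satisfies $\| \bs{X}^\top \tilde{\bs{\xi}} \|_\infty \le \lambda$. By \eqref{stay}, the iterates are supported on $A$ up to and including step $k(\lambda)$. At this step, \eqref{errors} gives $\| \hat{\bs{\beta}} - \tilde{\bs{\beta}} \|_1 \le 4 m \lambda$ and $\| \bs{X}(\hat{\bs{\beta}} - \tilde{\bs{\beta}}) \|_2^2 \le 16 m \lambda^2$. Part (b) now follows from \eqref{approx} and $\sigma \le s \lambda$. \qed

\subsection{Proof of Theorem \ref{theo-design}}\label{sec-proof-design}

We fix the constants
\[ \delta = 2^{-10}, \qquad K = 4 \delta^{-2}, \qquad G = \lceil K^{4/\varepsilon} \rceil, \qquad Q = 2GK. \]
A further constant $\eta \in (0,1)$ is taken sufficiently small depending on $\varepsilon$, and $p_0$ is then taken sufficiently large. The symbol $\lesssim$ hides factors which depend on $\varepsilon$ but \emph{not} on $\eta$, $s$ or $p$.
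\vspace{10pt}

\noindent \textbf{The design.} Let $d$ be the smallest number such that $\sqrt{d} \ge \eta^{-1} \log p$ and $\delta K \sqrt{d}$ is an integer power of $Q$. Then $\sqrt{d} \le Q \eta^{-1} \log p$, and $d$ is an integer because $Q/(\delta K)$ is. For $\ell \ge 0$, put
\[ d_\ell = d G^\ell, \qquad q_\ell = \Big\lceil \frac{s}{\eta (2G)^{\ell}} \Big\rceil, \qquad \gamma_\ell = \frac{1}{\sqrt{d} \, (2G)^{\ell}}, \qquad w_\ell = d_\ell \gamma_\ell^2 = (4G)^{-\ell}. \]
Let $\bar{\ell} \ge 0$ be the smallest integer with $G^{\bar{\ell}} \ge s$, so that $G^{\bar{\ell}} \le Gs$. The rows are divided into layers $I_0,\ldots,I_{\bar{\ell}}$, where $I_\ell$ consists of $d_\ell$ blocks of $q_\ell$ rows each. The number of rows is
\[ n = \sum_{\ell=0}^{\bar{\ell}} d_\ell q_\ell \le 2 d s (\eta^{-1} + G) \le C s \log^2 p. \]
Let $\bs{B} = (B_{ij}) \in \reals^{n \times p}$ be the following random matrix. In each block of $I_\ell$, each column has exactly one non-zero entry. This entry equals $\gamma_\ell$, and its position is uniform in the block, independently for all blocks and columns.

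For $i \in I_\ell$, put $\kappa_i = K^{\ell+1}$. Since $K^2 \le G^{\varepsilon/2}$, we have
\begin{equation}\label{kappa}
\kappa_i^2 \le K^2 (Gs)^{\varepsilon/2}.
\end{equation}
As $s \le p^{1-\varepsilon}$, it follows that $\sum_i \kappa_i^2 < p$ for $p \ge p_0$. We can thus fix disjoint sets $\Gamma_1,\ldots,\Gamma_n \subseteq [p]$ with $|\Gamma_i| = \kappa_i^2$, which we call groups. With $\bar{\bs{B}}_i = \kappa_i^{-2} \sum_{j \in \Gamma_i} \bs{B}_j$, the design is
\begin{equation}\label{design}
\bs{X}_j = \frac{\bs{Z}_j}{\| \bs{Z}_j \|_2}, \qquad
\bs{Z}_j = \begin{cases}
\bs{B}_j - \bar{\bs{B}}_i + \kappa_i^{-1} \bs{e}_i & \text{if } j \in \Gamma_i, \\
\bs{B}_j & \text{if $j$ belongs to no group.}
\end{cases}
\end{equation}

The construction is motivated as follows. The columns of $\bs{B}$ overlap little on average, but a badly chosen support can pile many of them onto one row $i$. The vectors $\bs{Z}_j$ in $\Gamma_i$ average to $\bs{e}_i/\kappa_i$. The residual in row $i$ is therefore at most $\kappa_i$ times the largest correlation, and if the row is overloaded, we include $\Gamma_i$ in the confining set. Such a row no longer helps to identify the other coefficients. A column which loses its rows in the first layers is identified from the next layer, which is much more expensive to overload.
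\vspace{10pt}

\noindent \textbf{Overlaps.} For $\bs{x} \in [0,\infty)^p$, we measure the overlap of the weighted columns $x_j \bs{B}_j$ by $\Omega(\bs{x}) = \sum_{i=1}^n \Omega_i(\bs{x})$, where
\[ \Omega_i(\bs{x}) = \sum_{j=1}^p \min\{ \kappa_i, B_{ij} x_j \} \, \min\Big\{ \kappa_i, \sum_{k \ne j} B_{ik} x_k \Big\}. \]
Randomness enters only through the following lemma.

\begin{lemma}\label{lemma-overlap}
With probability at least $1 - 1/p$, every $\bs{x} \in [0,\infty)^p$ whose non-zero entries are at least $1/p$ satisfies
\begin{equation}\label{overlap}
\Omega(\bs{x}) \le 64 \, \eta \, \| \bs{x} \|_1 \big( K + \| \bs{x} \|_1 / s \big).
\end{equation}
\end{lemma}

From now on, we assume \eqref{overlap}. We have $\| \bs{B}_j \|_2^2 = \sum_{\ell \le \bar{\ell}} w_\ell \in [1,4/3]$. Taking $\bs{x} = \bs{e}_j + \bs{e}_k$ gives $0 \le \langle \bs{B}_j, \bs{B}_k \rangle \le 64 \eta (K+2)$ for $j \ne k$. Hence $\| \bar{\bs{B}}_i \|_2^2 \le 2 K^{-2} + 64 \eta (K+2)$, and for small $\eta$,
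\begin{equation}\label{norms}
1/2 \le \| \bs{Z}_j \|_2 \le 2 \quad \text{for all } j.
\end{equation}
\vspace{0pt}

\noindent \textbf{Levels.} Let $\mathcal{V} = \{0\} \cup \{ Q^r : r \in \mathbb{Z} \}$, and let $V_\ell = \delta K \sqrt{d} \, Q^\ell \in \mathcal{V}$ for $\ell \ge 0$. For $y \in \mathcal{V}$, let $\ell(y)$ be the smallest $\ell \ge 0$ with $y \le V_\ell$, and put
\[ I(y) = \bigcup_{\ell(y) \le \ell \le \bar{\ell}} I_\ell, \qquad \psi(y) = w_{\ell(y)} \max\{y,1\}. \]
Thus $\psi(y) = \max\{y,1\}$ for $y \le V_0$, and $\psi(V_\ell) = V_0 (K/2)^\ell$. In particular, $\psi$ is non-decreasing, $\psi \ge 1$ and $\psi(Qy) \le Q \psi(y)$. For all $j \in [p]$ and $y \in \mathcal{V}$,
\begin{align}
B_{ij} \, y & \le \delta \kappa_i \quad \text{for all } i \in I(y), \label{L1} \\
\sum_{i \notin I(y)} B_{ij} \kappa_i & \le \delta \, \psi(y), \label{L2} \\
\sum_{i \notin I(y): \, B_{ij} > 0} \kappa_i^2 & \le \delta^{-2} \, y \, \psi(y) \, \ind(y > 1). \label{L3}
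\end{align}
Indeed, \eqref{L1} follows from $\gamma_\ell V_\ell = \delta K^{\ell+1}$. The sums in \eqref{L2} and \eqref{L3} are empty unless $\ell(y) \ge 1$, in which case $y = V_{\ell(y)} > 1$. A layer $\ell < \ell(y)$ contributes $d_\ell \gamma_\ell K^{\ell+1} = \delta^{-1} \psi(V_\ell)$ to the first sum and $d_\ell K^{2\ell+2} = \delta^{-2} V_\ell \psi(V_\ell)$ to the second. Both expressions grow by a factor of at least $K/2 = 2\delta^{-2}$ from one layer to the next, which gives the two bounds.
\vspace{10pt}

\noindent \textbf{States.} We will obtain the confining set from a vector $\bs{x}$ which bounds the size of each (centred) coefficient relative to the largest correlation. A \emph{state} is a pair $(\bs{v},H)$ with $\bs{v} \in \{0,1,Q,Q^2,\ldots\}^p$ and $H \subseteq [n]$. It determines the following quantities:
\begin{itemize}[leftmargin=0.75cm]
\item $u_i$ is the smallest element of $\mathcal{V}$ with $\sum_{j \in \Gamma_i} v_j \le \delta \kappa_i^2 u_i$;
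\item $f_i = \max\{ u_i, \ind(i \in H) \}$;
\item $x_j = \max\{ v_j, f_i \}$ if $j \in \Gamma_i$, and $x_j = v_j$ if $j$ belongs to no group;
\item $N_{ij} = \min\{ \kappa_i, \, \kappa_i u_i + \sum_{k \ne j} B_{ik} x_k \}$, and $F_j(y) = \sum_{i \in I(y)} B_{ij} N_{ij}$ for $y \in \mathcal{V}$.
\end{itemize}
The quantity $F_j$ measures how strongly the other columns interfere with column $j$. All $x_j$ lie in $\mathcal{V}$. Since a non-zero $u_i$ is at least $\kappa_i^{-2} \ge 1/p$, the bound \eqref{overlap} applies to $\bs{x}$. We call the state \emph{stable} if
\begin{align}
F_j(x_j) & \le \delta^2 \psi(x_j) \quad \text{for all } j \in [p], \tag{S1}\label{S1} \\
H & = \{ i : (\bs{B}\bs{x})_i > 2 \delta \kappa_i \}. \tag{S2}\label{S2}
\end{align}
Finally, let $\Phi(\bs{x}) = \sum_j x_j \psi(x_j)$, and note that $\Phi(\bs{x}) \ge \| \bs{x} \|_1$.

\begin{lemma}\label{lemma-state}
There is a constant $C_0$, depending only on $\varepsilon$, such that for every $S$ with $|S| \le s$, there exists a stable state with $x_j \ge 1$ for $j \in S$ and
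\[ \Phi(\bs{x}) \le C_0 s, \qquad \Omega(\bs{x}) \le s, \qquad \ell(x_j) \le \bar{\ell} \ \text{ for all } j. \]
\end{lemma}

\begin{lemma}\label{lemma-confine}
For a state as in Lemma \ref{lemma-state}, let $A = \{ j : x_j \ge 1 \}$. If $\bs{b}$ is supported on $A$ and $g = \| \bs{Z}^\top \bs{Z} \bs{b} \|_\infty$, then
\[ |\langle \bs{Z}_j, \bs{Z}\bs{b} \rangle| \le g/8 \ \text{ for all } j \notin A, \qquad \| \bs{b} \|_1 \le 8 (5C_0 + 1) s g. \]
\end{lemma}

These lemmas imply Theorem \ref{theo-design}. The set $A$ contains $S$ and has at most $\| \bs{x} \|_1 \le C_0 s$ elements. Given $\bs{b}$ supported on $A$, we write $\bs{X}\bs{b} = \bs{Z}\bs{b}'$ with $b_j' = b_j / \| \bs{Z}_j \|_2$ and apply Lemma \ref{lemma-confine} to $\bs{b}'$. By \eqref{norms}, we have $\| \bs{X}^\top \bs{X}\bs{b} \|_\infty \ge g/2$, $|\langle \bs{X}_j, \bs{X}\bs{b} \rangle| \le g/4$ for $j \notin A$, and $\| \bs{b} \|_1 \le 2 \| \bs{b}' \|_1$. This gives \eqref{C1} and \eqref{C2} with $M = 32(5C_0+1)$. We now prove the three lemmas.
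\vspace{10pt}

\noindent \textbf{Proof of Lemma \ref{lemma-overlap}.} We count overlaps in order of decreasing weight, as in the analysis of expander matrices by Berinde et al.\ \cite{BGIKS}. Fix a layer $\ell$ and let $T_j = \{ i \in I_\ell : B_{ij} > 0 \}$. We show that with probability at least $1 - 2p^{-2}$,
\begin{equation}\label{layer}
\sum_{j} \min\{1,a_j\} \sum_{i \in T_j} \min\Big\{ 1, \sum_{k \ne j: \, i \in T_k} a_k \Big\} \le 32 \, \| \bs{a} \|_1 \Big( \log p + \frac{d_\ell}{q_\ell} \| \bs{a} \|_1 \Big)
\end{equation}
for all $\bs{a} \in [0,\infty)^p$ whose non-zero entries are at least $p^{-3}$.

Consider a list of distinct indices $j_1,\ldots,j_m$ with weights $\alpha_1,\ldots,\alpha_m$ which are powers of two in $[p^{-3},1]$. For $p \ge 16$, there are at most $p^{2m}$ such lists. Let $W = \alpha_1 + \ldots + \alpha_m$ and
\[ z_r = \sum_{i \in T_{j_r}} \min\Big\{ 1, \sum_{t < r: \, i \in T_{j_t}} \alpha_t \Big\}. \]
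Given $T_{j_1},\ldots,T_{j_{r-1}}$, the variable $z_r$ is a sum of $d_\ell$ independent terms in $[0,1]$, each with mean at most $W/q_\ell$. As $e^y \le 1 + 2y$ on $[0,1]$, we get $\mathbb{E} \exp(z_1 + \ldots + z_m) \le \exp(2 m d_\ell W/q_\ell)$. By Markov's inequality and a union bound, with probability at least $1 - \sum_{m \ge 1} p^{2m} p^{-4m} \ge 1 - 2p^{-2}$, all lists of all lengths satisfy
\begin{equation}\label{prefix}
z_1 + \ldots + z_m \le m \, ( 4 \log p + 2 d_\ell W / q_\ell ).
\end{equation}

Now let $\bs{a}$ be given. Truncate its entries at $1$ and round the non-zero ones up to powers of two. This does not decrease the left-hand side of \eqref{layer}. Arrange the resulting weights in a list with $\alpha_1 \ge \alpha_2 \ge \ldots$; its total weight is $W \le 2 \| \bs{a} \|_1$. Applying \eqref{prefix} to all initial segments and summing by parts, we obtain
\[ \sum_r \alpha_r z_r \le W ( 4 \log p + 2 d_\ell W / q_\ell ). \]
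For \eqref{layer}, it thus suffices to show that its left-hand side, evaluated at the rounded weights, is at most $4 \sum_r \alpha_r z_r$. We check this row by row. Let $y_1,\ldots,y_t \in (0,1]$ be the weights of the columns which meet a given row, in list order, with partial sums $P_0 = 0, P_1, \ldots, P_t = P$. The claim is that
\[ \sum_r y_r \min\{1, P - y_r\} \le 4 \sum_r y_r \min\{1, P_{r-1}\}. \]
If $P \le 2$, the left-hand side is at most $2 \sum_r y_r P_{r-1}$, and $P_{r-1} \le 2 \min\{1,P_{r-1}\}$. If $P > 2$, the left-hand side is at most $P$. Since $P_{r-1} \ge y - 1$ for $y \in [P_{r-1},P_r]$, the sum on the right is then at least $\int_1^P \min\{1,y-1\} \, dy = P - 3/2 \ge P/4$. This proves \eqref{layer}.

For $p \ge p_0$, \eqref{layer} holds in all $\bar{\ell} + 1$ layers with probability at least $1 - 1/p$. We apply it to $\bs{a} = \gamma_\ell K^{-\ell-1} \bs{x}$. This is allowed because $Q \le G^2$, so that $K^{\ell+1}/\gamma_\ell = K \sqrt{d} \, Q^\ell \le K \sqrt{d} \, (Gs)^2 \le p^2$ for $p \ge p_0$. Multiplying by $K^{2\ell+2}$ gives
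\[ \sum_{i \in I_\ell} \Omega_i(\bs{x}) \le 32 \, \| \bs{x} \|_1 \Big( K^{\ell+1} \gamma_\ell \log p + \frac{w_\ell}{q_\ell} \| \bs{x} \|_1 \Big) \le 32 \, \eta \, 2^{-\ell} \| \bs{x} \|_1 \Big( K + \frac{\| \bs{x} \|_1}{s} \Big). \]
Summing over $\ell$ yields \eqref{overlap}. \qed
\vspace{10pt}

The remaining two proofs use an elementary fact about a single row. Let $\tau \in (0,1]$, let $0 \le h_{ij} \le \min\{ B_{ij} x_j, \tau \kappa_i \}$ for all $j$, and put $h_i = \sum_j h_{ij}$. Then
\begin{equation}\label{row}
h_i \le 2 \tau \kappa_i \qquad \text{or} \qquad \tau \kappa_i h_i \le \Omega_i(\bs{x}).
\end{equation}
Indeed, if $h_i > 2 \tau \kappa_i$, then $\sum_{k \ne j} B_{ik} x_k \ge h_i - h_{ij} \ge \tau \kappa_i$ for every $j$.
\vspace{10pt}

\noindent \textbf{Proof of Lemma \ref{lemma-state}.} We start from $v_j = \ind(j \in S)$ and $H = \emptyset$, and apply the following moves one at a time, in any order, for as long as possible:
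\begin{enumerate}[label=(\Alph*),leftmargin=0.9cm]
\item If $F_j(x_j) > \delta^2 \psi(x_j)$, replace $v_j$ by $Q \max\{x_j,1\}$.
\item If $i \notin H$ and $(\bs{B}\bs{x})_i > 2 \delta \kappa_i$, add $i$ to $H$.
\end{enumerate}
No move decreases any of $v_j$, $u_i$, $x_j$ or $F_j(y)$ with $y$ fixed. In particular, every $i \in H$ satisfies $(\bs{B}\bs{x})_i > 2\delta\kappa_i$ at all times, so a state which admits no move is stable. We first show that every state reached satisfies
\begin{equation}\label{budget}
\Phi(\bs{x}) \le C_1 \big( s + \Omega(\bs{x}) \big),
\end{equation}
where $C_1$ does not depend on $\eta$.

Fix such a state and write $\Omega = \Omega(\bs{x})$ and $U = \sum_i \kappa_i^2 u_i$. By the minimality of $u_i$,
\begin{equation}\label{U}
\kappa_i^2 u_i \le \frac{Q}{\delta} \sum_{j \in \Gamma_i} v_j, \qquad \text{and hence} \qquad U \le \frac{Q}{\delta} \| \bs{v} \|_1.
\end{equation}
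Let $J$ be the set of indices at which move (A) has been applied. For $j \notin J$, we have $v_j = \ind(j \in S)$. For $j \in J$, the number $y_j = v_j/Q \ge 1$ is the value which $\max\{x_j,1\}$ had just before the last move (A) at $j$. Since $I(y)$ and $\psi(y)$ are constant for $y \le 1$, monotonicity gives
\begin{equation}\label{witness}
F_j(y_j) > \delta^2 \psi(y_j) \quad \text{for all } j \in J.
\end{equation}
Next, let $h_{ij}$ and $\tau$ be as in \eqref{row}. The definition of $N_{ij}$ shows that $\sum_j h_{ij} N_{ij} \le \Omega_i(\bs{x}) + \kappa_i \min\{1,u_i\} h_i$. By \eqref{row}, the last term is at most $2 \tau \kappa_i^2 u_i + \Omega_i(\bs{x})/\tau$. Summing over $i$, we get
\begin{equation}\label{test}
\sum_{i,j} h_{ij} N_{ij} \le 2 \tau U + 2 \Omega / \tau.
\end{equation}
We derive \eqref{budget} in four steps.
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item Let $h_{ij} = B_{ij} y_j / \psi(y_j)$ for $j \in J$ and $i \in I(y_j)$, and $h_{ij} = 0$ otherwise. Then $h_{ij} \le B_{ij} x_j$. Since $y_j/\psi(y_j) = 1/w_{\ell(y_j)}$, we also have $h_{ij} \le \gamma_\ell / w_\ell = 2^\ell / \sqrt{d} \le \eta \kappa_i$ for $i \in I_\ell$. For small $\eta$, we may thus use \eqref{test} with $\tau = \delta^3/(4Q^2)$. Together with \eqref{witness} and \eqref{U}, this gives
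\[ \| \bs{v} \|_1 \le s + Q \sum_{j \in J} y_j \le s + \frac{Q}{\delta^2} \Big( 2 \tau U + \frac{2\Omega}{\tau} \Big) \le s + \frac{\| \bs{v} \|_1}{2} + \frac{2 Q \Omega}{\delta^2 \tau}. \]
Hence $\| \bs{v} \|_1 \lesssim s + \Omega$ and $U \lesssim s + \Omega$.

\item Let $h_{ij} = B_{ij} y_j$ for $j \in J$ and $i \in I(y_j)$, and $h_{ij} = 0$ otherwise. By \eqref{L1}, we may use \eqref{test} with $\tau = 1$. With \eqref{witness}, we get $\delta^2 \sum_{j \in J} y_j \psi(y_j) \le 2U + 2\Omega$. As $v_j \psi(v_j) \le Q^2 y_j \psi(y_j)$ for $j \in J$, step (i) yields $\Phi(\bs{v}) \lesssim s + \Omega$.

\item Let $\bar{v}_i$ be the mean of $v_j$ over $\Gamma_i$. The indices with $v_j \ge \bar{v}_i/2$ carry at least half of $\sum_{j \in \Gamma_i} v_j$. For these indices, \eqref{U} gives $u_i \le 2 Q v_j/\delta \le Q^2 v_j$, and thus $\psi(u_i) \le Q^2 \psi(v_j)$. Using \eqref{U} once more, we obtain
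\[ \sum_i \kappa_i^2 u_i \psi(u_i) \le \frac{2Q^3}{\delta} \Phi(\bs{v}) \lesssim s + \Omega. \]
If $x_j \ne v_j$, then $j$ lies in some group $\Gamma_i$, and either $x_j = u_i$, or $x_j = 1$ and $i \in H$. Consequently,
\begin{equation}\label{split}
\sum_{j: \, x_j > 1} x_j \psi(x_j) \lesssim s + \Omega, \qquad \Phi(\bs{x}) \lesssim s + \Omega + \sum_{i \in H} \kappa_i^2.
\end{equation}

\item Let $i \in H$, so that $(\bs{B}\bs{x})_i > 2\delta\kappa_i$. If $B_{ij} x_j \le \delta \kappa_i$ for all $j$, then \eqref{row} with $h_{ij} = B_{ij} x_j$ and $\tau = \delta$ gives $\kappa_i^2 \le \delta^{-2} \Omega_i(\bs{x})$. Otherwise, by \eqref{L1}, there is a $j$ with $B_{ij} > 0$ and $i \notin I(x_j)$. By \eqref{L3}, it follows that
\[ \sum_{i \in H} \kappa_i^2 \le \delta^{-2} \Omega + \delta^{-2} \sum_{j: \, x_j > 1} x_j \psi(x_j). \]
In combination with \eqref{split}, this proves \eqref{budget}.
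\end{enumerate}

We now control the effect of a single move. Move (B) increases $\| \bs{x} \|_1$ by at most $\kappa_i^2$, and $\kappa_i^2 \lesssim s$ by \eqref{kappa}. Move (A) leads to a state with $\| \bs{v}' \|_1 \le \| \bs{x} \|_1 + Q(\| \bs{x} \|_1 + 1)$ and, by \eqref{U}, $\| \bs{x}' \|_1 \le \| \bs{x} \|_1 + (1 + Q/\delta) \| \bs{v}' \|_1$. The initial state has $\| \bs{x} \|_1 \le (1 + Q/\delta) s$. So there is a constant $C_2$, independent of $\eta$, such that $\| \bs{x} \|_1 \le C_2 s$ holds initially and after any move from a state with $\Phi(\bs{x}) \le 2 C_1 s$.

Choose $\eta$ so small that $64 \eta C_2 (K + C_2) \le 1$. By \eqref{overlap} and \eqref{budget}, the bound $\| \bs{x} \|_1 \le C_2 s$ then implies $\Omega(\bs{x}) \le s$ and $\Phi(\bs{x}) \le C_0 s$ with $C_0 = 2C_1$. By induction, these two inequalities hold in every state reached. Move (A) increases $\| \bs{v} \|_1 \le C_0 s$ by at least $1$, and move (B) occurs at most $n$ times. The process therefore ends in a stable state. Finally, if $\ell(x_j) > \bar{\ell}$ for some $j$, then $x_j \psi(x_j) \ge V_{\bar{\ell}} \psi(V_{\bar{\ell}}) \ge \delta^2 d G^{\bar{\ell}} \ge \delta^2 \eta^{-2} s$. For small $\eta$, this contradicts $\Phi(\bs{x}) \le C_0 s$. \qed
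\vspace{10pt}

\noindent \textbf{Proof of Lemma \ref{lemma-confine}.} Let $\bs{\rho} = \bs{Z}\bs{b}$ and let $\bar{b}_i$ be the mean of $b_j$ over $\Gamma_i$. Put $\theta_j = b_j - \bar{b}_i$ for $j \in \Gamma_i$, and $\theta_j = b_j$ if $j$ belongs to no group. By \eqref{design}, and since the vectors $\bs{Z}_j$ with $j \in \Gamma_i$ average to $\bs{e}_i/\kappa_i$,
\begin{equation}\label{rho}
\rho_i = (\bs{B}\bs{\theta})_i + \kappa_i \bar{b}_i \qquad \text{and} \qquad |\rho_i| \le \kappa_i g \qquad \text{for all } i.
\end{equation}
If $x_j = 0$ for some $j \in \Gamma_i$, then $f_i = 0$, so $\bs{v}$, $\bs{x}$ and $\bs{b}$ vanish on all of $\Gamma_i$. Hence $x_j = 0$ always implies $\theta_j = 0$. We can thus let $\mu$ be the smallest number with
\[ \mu \ge 8g \qquad \text{and} \qquad |\theta_j| \le \mu x_j \ \text{ for all } j. \]
The first three steps show that $\mu = 8g$. The last two derive the assertions of the lemma.
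\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item \emph{Averages within a group.} Let $\Gamma_i^0 = \{ k \in \Gamma_i : x_k = f_i \}$. The other members of $\Gamma_i$ have $x_k = v_k > f_i$, and these values sum to at most $\delta \kappa_i^2 f_i$. Hence $|\Gamma_i \setminus \Gamma_i^0| \le \delta \kappa_i^2$. As $\bs{\theta}$ sums to zero over $\Gamma_i$,
\begin{equation}\label{mean}
\Big| \frac{1}{|\Gamma_i^0|} \sum_{k \in \Gamma_i^0} \theta_k \Big| \le 2 \delta \mu f_i.
\end{equation}
If $f_i < 1$, then $\Gamma_i^0 = \Gamma_i \setminus A$, because non-zero entries of $\bs{v}$ are at least $1$. On this set, $\theta_k = -\bar{b}_i$. Therefore
\begin{equation}\label{bbar}
|\bar{b}_i| \le 2 \delta \mu f_i \quad \text{whenever } f_i < 1.
\end{equation}

\item \emph{Each correlation is governed by its own coefficient.} We claim that
\begin{equation}\label{entry}
|\rho_i - B_{ij} \theta_j| \le \delta^{-1} \mu N_{ij} \quad \text{for all } j \text{ and all } i \in I(x_j).
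\end{equation}
By \eqref{rho} and \eqref{L1}, the left-hand side is at most $\kappa_i g + \delta \kappa_i \mu \le \kappa_i \mu$. This settles the case $N_{ij} \ge \delta \kappa_i$. If $N_{ij} < \delta \kappa_i$, then $N_{ij} = \kappa_i u_i + \sum_{k \ne j} B_{ik} x_k$. In particular, $u_i < 1$ and, by \eqref{L1}, $(\bs{B}\bs{x})_i < 2 \delta \kappa_i$. By \eqref{S2}, we have $i \notin H$, so that $f_i = u_i < 1$. Now \eqref{rho} and \eqref{bbar} bound the left-hand side of \eqref{entry} by $\mu N_{ij}$, which proves the claim.

Let $\omega_j = \sum_{i \in I(x_j)} B_{ij}^2 = \sum_{\ell = \ell(x_j)}^{\bar{\ell}} w_\ell$. This number depends only on $x_j$. Since $\ell(x_j) \le \bar{\ell}$, it lies between $w_{\ell(x_j)}$ and $2 w_{\ell(x_j)}$. We use \eqref{entry} and \eqref{S1} for the rows in $I(x_j)$, and \eqref{rho} and \eqref{L2} for the other rows, to obtain
\begin{equation}\label{diag}
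|\langle \bs{B}_j, \bs{\rho} \rangle - \omega_j \theta_j| \le \delta^{-1} \mu F_j(x_j) + \delta g \, \psi(x_j) \le 2 \delta \mu \, \psi(x_j) \quad \text{for all } j.
\end{equation}

\item \emph{Contraction.} For $k \in \Gamma_i^0$, the numbers $\omega_k$ coincide and satisfy $\omega_k f_i \le 2 \psi(f_i)$. By \eqref{mean} and \eqref{diag}, the mean of $\langle \bs{B}_k, \bs{\rho} \rangle$ over $\Gamma_i^0$ is thus at most $6 \delta \mu \psi(f_i)$ in absolute value. Moreover,
\begin{equation}\label{diff}
|\langle \bs{B}_j - \bs{B}_k, \bs{\rho} \rangle| = |\langle \bs{Z}_j - \bs{Z}_k, \bs{\rho} \rangle| \le 2g \quad \text{for } j,k \in \Gamma_i.
\end{equation}
Hence $|\langle \bs{B}_j, \bs{\rho} \rangle| \le 2g + 6 \delta \mu \psi(x_j)$ for $j \in \Gamma_i$. The same bound holds if $j$ belongs to no group, as then $\bs{B}_j = \bs{Z}_j$. For $j \in A$, we have $1 \le \psi(x_j) \le \omega_j x_j$, and \eqref{diag} yields
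\[ \frac{|\theta_j|}{x_j} \le \frac{\omega_j |\theta_j|}{\psi(x_j)} \le 2g + 8 \delta \mu \le \frac{\mu}{2}. \]
For $j \notin A$, either $j$ belongs to no group and $\theta_j = 0$, or \eqref{bbar} gives $|\theta_j| \le 2 \delta \mu x_j$. Thus $|\theta_j| \le \mu x_j / 2$ for all $j$. By the minimality of $\mu$, we conclude that $\mu = 8g$.

\item \emph{Columns outside $A$.} Let $j \notin A$. Then $x_j \le 1/Q \le \delta$, $\psi(x_j) = 1$ and $\omega_j \le 2$, so \eqref{diag} gives $|\langle \bs{B}_j, \bs{\rho} \rangle| \le 4 \delta \mu$. If $j$ belongs to no group, this is at most $g/8$, as required. If $j \in \Gamma_i$, then $f_i < 1$ and $i \notin H$. By \eqref{rho}, \eqref{S2} and \eqref{bbar}, we get $|\rho_i| \le 4 \delta \mu \kappa_i$. Furthermore, $|\langle \bs{B}_j - \bs{B}_k, \bs{\rho} \rangle| \le 8 \delta \mu$ for $k \in \Gamma_i \setminus A$. For the at most $\delta \kappa_i^2$ remaining members of $\Gamma_i$, we use \eqref{diff}. Averaging over $k \in \Gamma_i$ gives
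\[ |\langle \bs{Z}_j, \bs{\rho} \rangle| \le |\langle \bs{B}_j - \bar{\bs{B}}_i, \bs{\rho} \rangle| + \frac{|\rho_i|}{\kappa_i} \le 8 \delta \mu + 2 \delta g + 4 \delta \mu = 98 \, \delta g \le \frac{g}{8}. \]

\item \emph{The $\ell_1$-norm.} We have $\| \bs{b} \|_1 \le \mu \| \bs{x} \|_1 + \sum_i \kappa_i^2 |\bar{b}_i|$. Rows with $f_i < 1$ are covered by \eqref{bbar}. For the other rows, \eqref{rho} gives $\kappa_i^2 |\bar{b}_i| \le \mu \kappa_i^2 + \mu \kappa_i (\bs{B}\bs{x})_i$. Let $h_{ij} = B_{ij} x_j \ind(i \in I(x_j))$. By \eqref{L1} and \eqref{row} with $\tau = 1$, we have $\kappa_i h_i \le 2 \kappa_i^2 + \Omega_i(\bs{x})$. By \eqref{L2},
\[ \sum_i \kappa_i \big( (\bs{B}\bs{x})_i - h_i \big) = \sum_j x_j \sum_{i \notin I(x_j)} B_{ij} \kappa_i \le \Phi(\bs{x}). \]
Since $\sum_i \kappa_i^2 f_i \le \| \bs{x} \|_1$, we arrive at
\[ \| \bs{b} \|_1 \le \mu \big( 4 \| \bs{x} \|_1 + \Omega(\bs{x}) + \Phi(\bs{x}) \big) \le 8 (5 C_0 + 1) s g. \]
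\end{enumerate}
This completes the proof of Lemma \ref{lemma-confine}, and with it that of Theorem \ref{theo-design}. \qed

\subsection{Proof of Proposition \ref{prop}}\label{sec-proof-prop}

For part (a), let $\bs{X}\bs{z} = \bs{0}$ with $\bs{z} \ne \bs{0}$, and let $A$ be a confining set for $S \ne \emptyset$. As the columns in $A$ are linearly independent, there is a $\bs{b}$ supported on $A$ such that $\langle \bs{X}_j, \bs{X}\bs{b} \rangle = \text{sign}(z_j)$ for all $j \in A$. By \eqref{C1}, $|\langle \bs{X}_j, \bs{X}\bs{b} \rangle| \le 1/2$ for $j \notin A$. Therefore
\[ 0 = \langle \bs{z}, \bs{X}^\top \bs{X}\bs{b} \rangle \ge \| \bs{z}_A \|_1 - \tfrac{1}{2} \| \bs{z}_{A^c} \|_1 \ge \| \bs{z}_S \|_1 - \tfrac{1}{2} \| \bs{z}_{S^c} \|_1. \]
Since $\bs{z} \ne \bs{0}$, this implies $\| \bs{z}_{S^c} \|_1 > L \| \bs{z}_S \|_1$ for all $L < 2$.

For part (b), write $\Lambda = \Lambda_s$ and note that $\Lambda \le s$. The matrix $\bs{X}^\top \bs{X}$ has trace $p$ and rank at most $n$, so $\sum_{j,k} \langle \bs{X}_j, \bs{X}_k \rangle^2 \ge p^2/n$. Hence there is a set $S$ of size $s$ such that $\bs{W} = \sum_{k \in S} \bs{X}_k \bs{X}_k^\top$ satisfies
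\begin{equation}\label{potential}
\sum_{j=1}^p \langle \bs{X}_j, \bs{W} \bs{X}_j \rangle \ge \frac{sp}{n}.
\end{equation}
The operator norm of $\bs{W}$ is at most $\Lambda$. Let $A$ be a confining set for $S$, so that $|A| \le n$. For fixed $k \in A$, any $s$ of the numbers $\langle \bs{X}_j, \bs{W} \bs{X}_k \rangle^2$ with $j \in [p]$ sum to at most $\Lambda \| \bs{W} \bs{X}_k \|_2^2 \le \Lambda^3$. Thus fewer than $s$ of them exceed $\Lambda^3/s$. It follows that all but at most $|A| s \le ns$ indices $j$ satisfy
\[ j \notin A \qquad \text{and} \qquad \max_{k \in A} |\langle \bs{X}_k, \bs{W} \bs{X}_j \rangle| \le \frac{\Lambda^{3/2}}{\sqrt{s}}. \]
As $\bs{W} \bs{X}_j$ lies in the span of the columns in $S$, \eqref{C1} gives $\langle \bs{X}_j, \bs{W} \bs{X}_j \rangle \le \Lambda^{3/2}/(2\sqrt{s})$ for these $j$. Each remaining term in \eqref{potential} is at most $\Lambda \le s$. Using $p \ge 2n^2 s$, we obtain
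\[ \frac{sp}{n} \le n s^2 + \frac{p \Lambda^{3/2}}{2\sqrt{s}} \le \frac{sp}{2n} + \frac{p \Lambda^{3/2}}{2\sqrt{s}}, \]
which rearranges to $n \ge (s/\Lambda)^{3/2}$. \qed

\end{document}
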